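# Fast Generation of Multivariate Order Statistics

Claude

*Autonomous unpublished manuscript*

A univariate order statistic can be simulated without its sample, because its density is known. For the Tukey median and related multivariate statistics no usable formula is available. We show that in fixed dimension they can nevertheless be generated exactly in expected time $(\log n)^{O(1)}$, where $n$ is the sample size. This holds for a point of maximal Tukey depth and for extreme points of depth regions of rank proportional to $n$, for a class of densities containing all log-concave ones. Under regularity conditions on the density it also holds for the multivariate Kolmogorov–Smirnov statistic and for the maximum score, least median of squares and minimum volume ellipsoid estimators. We use the real-number model, and we assume routines that measure simple regions, sample from them, and solve the population version of the problem. For the Tukey median of a uniform sample from a convex polytope, and for the star discrepancy of uniform random points, we supply these routines. The exponent of the logarithm is large and depends on the dimension.

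Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: exact simulation, order statistics, Tukey median, empirical process, automatic algorithms

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be iid random vectors in $\mathbf R^d$. The *depth* of a point is the smallest number of observations in a closed halfspace containing it [Tukey 1975; Donoho and Gasko 1992]. The points of depth at least $k\ge1$ form a convex polytope $D_k$, and a point of maximal depth is called a *Tukey median*. For $d=1$ we have $D_k=[X_{(k)},X_{(n+1-k)}]$, so the extreme point of $D_k$ in a given direction is a multivariate order statistic.

A second generalization, due to Einmahl and Mason [1992], takes the smallest set of a given family that contains $k$ observations. Half-lines give $X_{(k)}$. Strips and ellipsoids give the least median of squares and minimum volume ellipsoid estimators [Rousseeuw 1984]. Closely related are statistics that maximize a count, such as the maximum score estimator [Manski 1975] and the Kolmogorov–Smirnov statistic. Even the limit laws of these estimators are usually described only through extrema of Gaussian fields (see [Kim and Pollard 1990]), so their distributions are studied by simulation.

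We consider the task of generating one replication of such a statistic, with exactly the right distribution, without generating the sample. For $d=1$, Hörmann and Derflinger [2002] do this for the order statistics of log-concave distributions, in time bounded uniformly in $n$ after a set-up. They apply an automatic rejection algorithm to the explicit density of $X_{(k)}$. The methods of Devroye [1986, Chapter XIV] use inversion or generate only the tail of the sample, and the second idea extends to convex hulls [Devroye 1982]. Neither approach reaches a multivariate median: we have no usable density, and the observations that determine it may lie anywhere in the sample. We know of no earlier exact generator with sublinear time for the multivariate statistics treated here.

Our approach is to optimize over a sample that is revealed only as far as necessary. Counts are generated by binomial splitting, and a branch and bound search discards parameters that are very unlikely to be optimal. Two difficulties have to be overcome. The search must keep few parameters at every scale, whatever the shape of the population criterion. Its small probability of error must also be removed, although checking the answer would require the whole sample. The outcome is exact generation in polylogarithmic expected time. The dimension is fixed throughout, the access to the distribution is specified in Section 2, and the conditions on densities and ranks are given in Theorems 6 and 7 and Corollary 8.

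Several ingredients have predecessors. Revealing a large random object by recursive splitting is standard [Goldreich et al. 2010]. The closest search algorithm is that of Grill et al. [2018], who approximate the maximum of a one-parameter Brownian motion to accuracy $\varepsilon$, with probability $1-\varepsilon$, using $O(\log^2(1/\varepsilon))$ expected evaluations. They count near-maximizers by means of Brownian meanders. Ota [2026] bounds the diameter of the set of near-maximizers of a Gaussian process with drift. We need all moments of a covering number for a set-indexed empirical process, and our bounds are closer in spirit to the winner gap estimates of Beier and Vöcking [2006] and Röglin and Teng [2009]. The correction step combines the union sampling of Karp et al. [1989] with a change of measure, as in the record-breaker technique of Liu et al. [2016].

Section 2 describes the search and makes it exact. Section 3 bounds the number of near-optimal parameters. Section 4 contains the generators, and Section 5 compares them with the known methods.

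## 2. AN AUTOMATIC ALGORITHM

Let $P$ be the distribution of the observations. We write

$$N(S)=\#\{i:X_i\in S\},\qquad \mu=nP,\qquad \nu=N-\mu,\qquad L=\lceil\log n\rceil^2 .$$

The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. Constants do not depend on $n$. We assume that $n$ exceeds a suitable constant, as smaller samples can be generated in full. A probability is *negligible* if it is $O(n^{-a})$ for every $a$.

Arithmetic on reals, elementary functions, real roots of polynomials of bounded degree, and uniform variates have unit cost. Binomial variates then take bounded expected time [Devroye 1986, Chapter X]. We use two facts about $m$ polynomials of bounded degree in a bounded number of variables [Basu et al. 2006]. They have $m^{O(1)}$ sign patterns. Listing these patterns, eliminating quantifiers, and finding a point in a set described by the polynomials take $m^{O(1)}$ steps.

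A set is *basic* if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The bound is fixed large enough to cover the members, hats and squeezes of the families below, their differences, and the fixed polytopes that we use. Basic sets have $n^{O(1)}$ traces on any $2n$ points.

We need the relative Vapnik–Chervonenkis inequalities [Boucheron et al. 2005, Theorem 5.1]. For a class with at most $\Gamma$ traces on any $2n$ points, each of the events

$$\{\exists S:\ \nu(S)<-y\sqrt{\mu(S)}\},\qquad\{\exists S:\ \nu(S)>y\sqrt{N(S)}\}$$

has probability at most $4\Gamma e^{-y^2/4}$. Hence there is an event $\Omega$, whose complement has probability at most $n^{O(1)}e^{-L^2/4}$, on which

$$|\nu(S)|\le L\sqrt{\mu(S)}+L^2\quad\text{for all basic }S,\tag{1}$$

$$\nu(C)\ge-L\sqrt{m\,\mu(C)}\quad\text{for all }m\ge1\text{ and all intersections }C\text{ of }m\text{ basic sets}.\tag{2}$$

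For (2), take $y=L\sqrt m$, bound the number of traces by $\Gamma^m$, and sum over $m$.

**Regular families.** Let $\Theta=\prod_{i=1}^p[0,s_i]$, where $p$ is fixed and each $s_i$ is a power of two between $1$ and $n$. Let $(A_\theta)_{\theta\in\Theta}$ be sets such that $\{(\theta,x):x\in A_\theta\}$ is described by a bounded number of polynomial inequalities of bounded degree. For a box $Q\subset\Theta$ define the **hat**, the **squeeze** and the **band** by

$$A_Q^+=\bigcup_{\theta\in Q}A_\theta,\qquad A_Q^-=\bigcap_{\theta\in Q}A_\theta,\qquad V_Q=A_Q^+\setminus A_Q^- .$$

The family is *regular* if, for a constant $K\ge1$,

- **(R1)** $\mu(V_Q)\le Kh$ whenever $h\ge1$ and the sides of $Q$ are at most $h$;
- **(R2)** $\mu(A_\theta\triangle A_{\theta'})\ge|\theta-\theta'|/K-K$ for all $\theta,\theta'$.

Thus a unit step of the parameter sweeps over about one observation. For an arbitrary continuous penalty $\phi$ put

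$$Z(\theta)=N(A_\theta)-\phi(\theta),\qquad Z^*=\sup_\Theta Z .$$

The family and the penalty may depend on $n$. For $h=1,2,4,\dots$ the grid $h\mathbf Z^p$ divides $\Theta$ into closed boxes with sides $\min(h,s_i)$, which we call *$h$-cubes*. Let $M(h,t)$ be the number of $h$-cubes $Q$ with $\sup_QZ\ge Z^*-t$.

**Required routines.** Let $C$ be a Boolean combination of $m$ hats, squeezes and fixed polytopes. We assume:

- **(P1)** $P(C)$ can be computed in time $m^{O(1)}$.
- **(P2)** If $P(C)>0$, a variate from $P(\cdot\mid C)$ can be generated in expected time $m^{O(1)}$.
- **(P3)** For a box $Q$, the population value $\sup_{\theta\in Q}(\mu(A_\theta)-\phi(\theta))$ can be computed in time $L^{O(1)}$. For finite sets $Y'\subset Y$, the infimum of $\phi$ over $\{\theta\in Q:A_\theta\cap Y=Y'\}$ can be computed in time $(L+\#Y)^{O(1)}$.

Routine (P1) replaces the CDF of the univariate algorithms, and (P2) replaces a generator for the truncated distribution. The second part of (P3) is void for $\phi=0$.

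The search has two ways to inspect the sample. It can *count* a set, and it can *open* a band, that is, list the observations in it. Put

$$\tau_h=L^3\sqrt h,\qquad b(Q)=\nu(A_Q^+)+\sup_{\theta\in Q}\bigl(\mu(A_\theta)-\phi(\theta)\bigr).$$

**Algorithm: SEARCH**

Required: a regular family and a penalty.

1. Start with $h=\max s_i$ and the list $\{\Theta\}$.
2. Count the hats of the listed cubes. Discard each $Q$ for which $b(Q)$ is more than $4\tau_h$ below the largest value in the list.
3. If $h>1$, replace the retained cubes by their $h/2$-cubes, halve $h$ and go to 2.
4. Count the squeezes and open the bands of the retained unit cubes. This determines $Z$ on their union $U$. Compute $z=\sup_UZ$.
5. Abort if an opened band has more than $L^3$ points, or if $b(Q)+3\tau_h>z$ for some $h$ and some discarded $h$-cube $Q$. Otherwise return $U$ and the restriction of $Z$ to $U$.

Call a discarded $h$-cube $Q$ *safe* if

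$$\nu(A_Q^+\setminus A_R^+)\ge-\tau_h\quad\text{for all unit cubes }R\subset Q .$$

The search does not find out whether this holds.

LEMMA 1. *(a) On $\Omega$, SEARCH does not abort and retains at most $M(h,5\tau_h)$ of the $h$-cubes.*

*(b) Suppose that SEARCH does not abort and all discarded cubes are safe. Then $Z<z-L^3$ outside $U$. If moreover $\phi=0$ and we fix the values of some coordinates with $s_i=1$, then all maximizers over the remaining coordinates lie in $U$.*

PROOF. (a) By (1) and (R1), $|\nu(A_Q^+\setminus A_\theta)|\le\tau_h/2$ for $\theta$ in an $h$-cube $Q$. So $|b(Q)-\sup_QZ|\le\tau_h/2$. A unit cube with supremum $Z^*$ and all its ancestors are therefore retained. Hence $z=Z^*$, and at each level the largest listed value is within $\tau_h/2$ of $Z^*$. Retained cubes have $\sup_QZ\ge Z^*-5\tau_h$, and discarded cubes have $b(Q)<Z^*-3\tau_h$. By (1), an opened band has at most $2L^2$ points.

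(b) Let $\theta\in R\subset Q$, with $Q$ a discarded $h$-cube and $R$ a unit cube. Then

$$Z(\theta)\le\nu(A_R^+)+\mu(A_\theta)+K-\phi(\theta)\le b(Q)+\tau_h+K<z-L^3 .$$

If $\phi=0$, then $Z\ge z-L^3$ throughout a retained unit cube on which $z$ is attained. This cube contains parameters with the prescribed values. □

A *procedure* for a statistic $T$ is a deterministic algorithm, with running time polynomial in $n$, that inspects the sample only by counting basic sets and calling SEARCH. Its choices may depend on earlier answers. It either aborts or returns a value $\tilde T$, and we require that $\tilde T=T$ whenever all discarded cubes are safe.

THEOREM 2. *Assume (P1)–(P3), and let $T$ be computable from the unordered sample in polynomial time. Suppose that a procedure for $T$ does not abort on $\Omega$, and that its number of steps $W$ satisfies $E[W^q;\Omega]=L^{O(1)}$ for every fixed $q$. Then $T$ can be generated exactly in expected time $L^{O(1)}$.*

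PROOF. *Step 1: running the procedure without a sample.* The sets counted so far divide the space into atoms. We store the atoms of positive probability together with their counts. An atom is *open* if its points have been listed, and *closed* otherwise.

To count $S$, split each closed atom $C$ with a binomial variate with parameters $N(C)$ and $P(S\mid C)$, and split the open atoms by inspection. A band to be opened is a union of atoms, and we fill its closed atoms by (P2). By induction the record $\mathcal F$ of all answers has the same law as for a true sample. Given $\mathcal F$, the unlisted points are independent, and $N(C)$ of them have law $P(\cdot\mid C)$ for each closed atom $C$.

Let $m\le W$ be the final number of counted sets and $a=m^{O(1)}$ the number of atoms. The additive set function $\bar\nu(S)=E[\nu(S)\mid\mathcal F]$ can be evaluated by (P1) on differences of hats. Evaluating it reveals nothing further about the sample.

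*Step 2: two tests.* Let $\rho$ be the smallest power of two with $\rho\ge ma$. We test whether

(i) $\nu(C)\ge-L\sqrt{m\mu(C)}$ for every atom $C$;

(ii) $\bar\nu(A_Q^+\setminus A_{Q'}^+)\ge-\tau_h/4$ for every discarded $h$-cube $Q$ and every $\max(1,h/\rho)$-cube $Q'\subset Q$.

There are $m^{O(1)}$ inequalities. If the procedure has aborted or a test fails, we complete the sample from its conditional law and return its value of $T$.

This has negligible probability. Indeed, (i) holds on $\Omega$. By (2), and since $\nu\ge-n$ always, the left side of (ii) is at least $-L\sqrt{Kh}-n\Pr(\Omega^c\mid\mathcal F)$. So (ii) can fail only if $\Pr(\Omega^c\mid\mathcal F)\ge1/n$, which has probability at most $n\Pr(\Omega^c)$.

Now suppose that there is no abort and both tests are passed. For a closed atom and any measurable $S$,

$$\bar\nu(S\cap C)=\nu(C)P(S\mid C)\ge-L\sqrt{m\mu(S\cap C)} .$$

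The same lower bound holds for an open atom, because there $\mu(C)\le K$ and $\bar\nu\ge-\mu$. The Cauchy–Schwarz inequality gives $\bar\nu(S)\ge-L\sqrt{ma\,\mu(S)}$.

Let $R\subset Q'\subset Q$, with $Q',Q$ as in (ii) and $R$ a unit cube. Either $R=Q'$ or $\mu(A_{Q'}^+\setminus A_R^+)\le Kh/\rho$. In both cases $\bar\nu(A_{Q'}^+\setminus A_R^+)\ge-L\sqrt{Kh}$. Adding (ii), we obtain

$$\bar\nu(A_Q^+\setminus A_R^+)\ge-\tau_h/2\tag{3}$$

for all pairs $(Q,R)$, although we have not looked at them individually.

*Step 3: the correction.* For a pair $i=(Q,R)$ put

$$S_i=A_Q^+\setminus A_R^+,\qquad\lambda_i=h^{-1/2},\qquad G_i=\exp\{-\lambda_i(\nu(S_i)+\tau_h)\},\qquad g_i=E[G_i\mid\mathcal F].$$

Given $\mathcal F$, the count $N(S_i)$ is a sum of independent indicators. So, by (3),

$$E[e^{-\lambda_iN(S_i)}\mid\mathcal F]\le\exp\{-(1-e^{-\lambda_i})(\mu(S_i)-\tau_h/2)\}.$$

Since $\lambda-\lambda^2/2\le1-e^{-\lambda}\le\lambda$ and $\mu(S_i)\le Kh$, we get $g_i\le e^{(K-L^3)/2}$. There are polynomially many pairs, so $\sum_ig_i\le\varepsilon:=e^{-L}$. Let $\mathcal B$ be the event that some discarded cube is not safe. On $\mathcal B$ we have $\sum_iG_i\ge1$.

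With probability $1-\varepsilon$ we return $\tilde T$ at once. Otherwise we compute all $g_i$ and select $i$ with probability $g_i/\varepsilon$, possibly selecting none. If $i$ is selected, we complete the sample from its conditional law weighted by $G_i/g_i$. Under this law the unlisted points are still independent, with density proportional to $\exp(-\lambda_i1_{S_i})$ relative to $P(\cdot\mid C)$, so (P1) and (P2) suffice. We accept the completed sample with probability $1_{\mathcal B}/\sum_jG_j$, and then return its value of $T$. In all other cases we return $\tilde T$.

Given $\mathcal F$, the accepted samples form a sub-probability measure whose density relative to the conditional law is

$$\sum_i\varepsilon\cdot\frac{g_i}{\varepsilon}\cdot\frac{G_i}{g_i}\cdot\frac{1_{\mathcal B}}{\sum_jG_j}=1_{\mathcal B}.$$

The remaining mass $\Pr(\mathcal B^c\mid\mathcal F)$ goes to $\tilde T$, which equals $T$ on $\mathcal B^c$. Thus for every record the output has the conditional law of $T$.

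Finally, charge each random variate its expected cost. On $\Omega$, Step 1 and the tests cost $(LW)^{O(1)}$. All other work takes polynomial time and occurs with negligible probability. □

## 3. NEAR-OPTIMAL SETS

To apply Theorem 2 we must bound $M(h,t)$ for $t$ somewhat larger than $\sqrt h$. We shall change $P$ so that a near-optimal cube becomes better than all distant cubes. The change is too small to be detected from the sample, and only a few cubes can have this property at the same time. We begin with the lemma that justifies such changes.

LEMMA 3. *Let $t\ge L^5$, and let $w$ be a function with*

$$\int w\,d\mu=0,\qquad\int|w|\,d\mu\le6L^2t,\qquad|w|\le\frac6{L^7t}.$$

*Call a sample $N'$ of size $n$ a shift of $N$ if*

$$\Bigl|N'(S)-N(S)-\int_Sw\,d\mu\Bigr|\le t/2\quad\text{for all basic }S .$$

*If every shift of a sample in the event $E$ lies in the event $F$, then $\Pr(E)\le2\Pr(F)+e^{-L^2/5}$.*

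PROOF. Let $(X_i,X_i')$ be iid maximal couplings of $P$ and $P'=(1+w)P$, so that $n\Pr(X_i\ne X_i')\le6L^2t$. Then $N'(S)-N(S)$ is the number of pairs in $\{x\ne x',\,x'\in S\}$ minus the number in $\{x\ne x',\,x\in S\}$. These classes have polynomially many traces, so the argument for (1) applies to them. Except with probability $n^{O(1)}e^{-L^2/4}$, all the differences are within $2(L\sqrt{6L^2t}+L^2)\le t/2$ of their means, and $N'$ is a shift of $N$.

Let $\Lambda=\prod_i(1+w(X_i))$. We have $L^2|w|\le1$ and $L^4\int w^2d\mu\le1$. From $e^y\le1+y+y^2$ for $|y|\le1$ it follows that

$$E\Lambda^{L^2}\le\Bigl(\int e^{L^2w}dP\Bigr)^n\le e .$$

Hence $\Pr(N'\in F)=E[\Lambda;F]\le2\Pr(F)+e\,2^{1-L^2}$. Adding the two error terms proves the lemma. □

The first bound holds for every penalty. In particular, the population criterion need not be smooth or have a unique maximum.

THEOREM 4. *For every integer $q\ge1$ there is a constant $c$ such that, for every regular family, every penalty, every $h$ and every interval $I\subset\mathbf R$,*

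$$E\bigl[M(h,9\tau_h)^q;\ Z^*\in I\bigr]\le L^c\Pr\bigl(\operatorname{dist}(Z^*,I)\le L^c\sqrt h\bigr)+e^{-L}.$$

PROOF. Put $t_j=L^{5+3j}\sqrt h$. Let $H$ be the smallest power of two with $H\ge L^9t_q^2$, so that $H/h=L^{O(1)}$. Let $h_0$ be the largest power of two not exceeding $n/(2K)$. If $H>h_0$, there are only $L^{O(1)}$ $h$-cubes and we are done.

Otherwise fix one of the $O(1)$ $h_0$-cubes and call it $\Theta'$. Note that $\mu(V_{\Theta'})\le n/2$. Let $M_j$ count the $H$-cubes $Q\subset\Theta'$ with $\sup_QZ\ge\sup_{\Theta'}Z-t_j$. For an integer $k\ge1$ define

$$E_j=\{M_j\ge k,\ \operatorname{dist}(Z^*,I)\le t_j\}.$$

We claim that

$$k\Pr(E_j)\le L^{p+1}\Pr(E_{j+1})+n^pe^{-L^2/5},\qquad0\le j\le q.\tag{4}$$

Write $t=t_j$. Fix an $H$-cube $Q\subset\Theta'$ and a point $\theta_0\in Q$, and let $A=A_{\theta_0}$. For $0\le i\le\lceil\log_2n\rceil$, let $V_i$ be the band of the box $\{\theta\in\Theta':|\theta-\theta_0|\le2^iLH\}$. Put

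$$v=\sum_i2^{-i}1_{V_i}.$$

Then $v\le2$, and (R1) gives $\int v\,d\mu\le2KLH(\log_2n+2)\le L^2H$. On $V_{\Theta'}$ define

$$w=\frac{3t}H\,v\,(1_A-1_{A^c}),$$

and outside $V_{\Theta'}$ let $w$ be the constant that makes $\int w\,d\mu=0$. Then $\int|w|\,d\mu\le6L^2t$ and $|w|\le6L^2t/H$. So Lemma 3 applies.

For $\theta\in\Theta'$ the choice of signs gives

$$\int_Aw\,d\mu-\int_{A_\theta}w\,d\mu=\frac{3t}H\int_{A\triangle A_\theta}v\,d\mu .$$

If $\theta\in Q$, the last integral is at most $2KH$. If $|\theta-\theta_0|>LH$, choose $i$ with $2^{i-1}LH<|\theta-\theta_0|\le2^iLH$. Then $A\triangle A_\theta\subset V_i$, and by (R2) the integral is at least $LH/(2K)-K\ge(2K+1)H$. Under a shift, every point of $Q$ therefore gains at least $2t$ on every such distant point. Thus, if $Q$ is counted in $M_j$, the shifted sample lies in

$$F_Q=\Bigl\{\sup_QZ>\sup\{Z(\theta):\theta\in\Theta',\ |\theta-\theta_0|>LH\}\Bigr\}.$$

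A shift changes every value of $Z$ on $\Theta$ by at most $7L^2t$. Since $t+14L^2t\le t_{j+1}$, it also takes $E_j$ into $E_{j+1}$. Lemma 3 gives

$$\Pr(E_j,\ Q\text{ is counted in }M_j)\le2\Pr(E_{j+1}\cap F_Q)+e^{-L^2/5}.$$

The events $F_Q$ and $F_{Q'}$ are disjoint if the cubes are more than $LH$ apart. So at most $(2L+3)^p$ of them hold together, and summing over $Q$ proves (4).

For $k\ge L^{p+1}$, iteration of (4) yields

$$\Pr(E_0)\le(L^{p+1}/k)^{q+1}\Pr\bigl(\operatorname{dist}(Z^*,I)\le t_{q+1}\bigr)+(q+1)n^pe^{-L^2/5}.$$

For smaller $k$ this inequality is trivial. Multiply by $qk^{q-1}$ and sum over $k\le n^p$ to get

$$E[M_0^q;\ Z^*\in I]\le L^{O(1)}\Pr\bigl(\operatorname{dist}(Z^*,I)\le t_{q+1}\bigr)+n^{O(1)}e^{-L^2/5}.$$

As $9\tau_h\le t_0$, the number $M(h,9\tau_h)$ is at most $(H/h)^p$ times the sum of $M_0$ over the choices of $\Theta'$. □

For the Tukey median we shall search at points that depend on the sample, so we need a bound that holds at all points simultaneously. Let $d\ge2$, fix $0<\alpha\le1/(d+1)$, and assume:

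**(D)** $P$ has a density with $f(x)=O((1+|x|)^{-d-\gamma})$ on $\mathbf R^d$ for some $\gamma>0$. A convex polytope $\Pi$ with $P(\Pi)>1-\alpha$ is given, and $f$ is bounded away from zero on a neighbourhood of $\Pi$.

Log-concave densities satisfy the tail bound and are positive and continuous in the interior of their convex support. So they satisfy (D) for every $\alpha$, with a suitable $\Pi$. The same is true of all multivariate $t$ densities.

Put $A(y,u)=\{\xi:\langle\xi-y,u\rangle>0\}$ and $B=[-1/n,1/n]^d$. For $x\in\Pi+B$, a *halfspace family at $x$* consists of the sets $A(y,u)$ with $y\in x+B$ and with $u$ in one of the $2d$ facets of $[-1,1]^d$. We take $\phi=0$ and parametrize $(u,y)$ affinely by $[0,s]^{d-1}\times[0,1]^d$, where $n/2<s\le n$.

These families are regular, uniformly in $x$. By (D), a slab of width $\delta$ has probability $O(\delta)$. Also, the direction of $X_1-x$ has a density $g_x$, relative to the uniform law $\sigma$ on the sphere, that lies between two positive constants. Hence $P(A(x,u)\triangle A(x,u'))$ is of the order of the angle between $u$ and $u'$, and replacing $x$ by $y$ changes a set by probability $O(1/n)$. This gives (R2). The band of a box with sides at most $h$ that contains the direction $u$ lies in

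$$\{\xi:|\langle\xi-x,u\rangle|\le O(h/n)\|\xi-x\|\}\cup\{\xi:|\langle\xi-x,u\rangle|\le O(1/n)\},$$

which gives (R1).

THEOREM 5. *Assume (D). There is a constant $c$ such that, except with negligible probability, $M(h,5\tau_h)\le L^c$ for all $h$ and all halfspace families at all $x\in\Pi+B$.*

PROOF. On $\Omega$, moving $y$ by $O(1/n)$ changes each $N(A(y,u))$ by at most $2L^2$. So we may fix $y=x$ at one of the $O(n^d)$ points of a $1/n$-net, keep $u$ as the only parameter, and raise the tolerance to $t=L^5\sqrt h$. It is enough to obtain a uniformly negligible failure probability for each net point, facet and $h$.

Let $H$ be the smallest power of two with $H\ge L^9t^2$. Since $H/h=L^{O(1)}$, it suffices to bound $M(H,t)$, and we may assume $H\le n/L^4$. Call two parameters *far* if their distance exceeds $L^3H$. Normalize the directions to unit length, put $\delta=LH/n$, and define on the sphere

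$$\psi_u(e)=\operatorname{sgn}\langle e,u\rangle\,1\{|\langle e,u\rangle|\le\delta\},\qquad\kappa(u,u')=\int_{\langle e,u'\rangle>0}\psi_u\,d\sigma .$$

We need three estimates:

(a) $\kappa(u,u')\ge c_1\delta$, with a constant $c_1>0$, if $u$ and $u'$ belong to the same $H$-cube;

(b) $\kappa(u,u')\ge0$ if they are not far;

(c) $|\kappa(u,u')|=O(\delta/L^2)$ if they are far.

For (a), note that $\kappa(u,u)$ is of order $\delta$, while the two hemispheres differ by measure $O(\delta/L)$.

For the other two, write $u'=u\cos\varphi+u^\perp\sin\varphi$. Pair each $e$ with its mirror image in the hyperplane orthogonal to $u$; this reflection changes the sign of $\psi_u$. If the parameters are not far, then $\varphi$ is acute and every pair contributes a nonnegative amount. This is (b). In general a pair contributes only if $|\langle e,u\rangle|\le\delta$ and $|\langle e,u^\perp\rangle|\le\delta/\sin\varphi$. Angles within a facet are bounded away from $\pi$, so for far parameters $\delta/\sin\varphi=O(L^{-2})$. The contributing set then has measure $O(\delta/L^2)$, and it is empty for $d=2$. This is (c).

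Let $q=\sqrt L$. For a tuple $\mathbf Q=(Q_1,\dots,Q_q)$ of $H$-cubes with centres $u_1,\dots,u_q$, put

$$w(\xi)=\frac tH\sum_{i=1}^q\frac{\psi_{u_i}(e)}{g_x(e)},\qquad e=\frac{\xi-x}{\|\xi-x\|}.$$

Then $\int w\,d\mu=0$, $\int|w|\,d\mu=O(qLt)$ and $|w|=O(qt/H)$, so Lemma 3 applies. Moreover

$$\int_{A(x,u)}w\,d\mu=\frac{Lt}\delta\sum_i\kappa(u_i,u).$$

By (a)–(c), this is at least $4t$ on every $Q_i$, and at most $t$ if $u$ is far from all the centres. Hence, if every $Q_i$ is counted in $M(H,t)$, a shifted sample lies in

$$F_{\mathbf Q}=\Bigl\{\min_i\max_{Q_i}Z>Z(u)\text{ for every }u\text{ far from all of }u_1,\dots,u_q\Bigr\}.$$

For a given sample, consider the tuples for which $F_{\mathbf Q}$ holds, and choose one with the smallest value of $\min_i\max_{Q_i}Z$. Every cube of every such tuple contains a point where $Z$ is at least this value. That point is within distance $L^3H$ of a centre of the chosen tuple. So the number of these tuples is at most $(q(2L^3+3)^{d-1})^q\le L^{(3d-2)q}$. Summing the inequality of Lemma 3 over all tuples gives

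$$E\,M(H,t)^q\le2L^{(3d-2)q}+n^{dq}e^{-L^2/5}\le3L^{(3d-2)q}.$$

Therefore $\Pr(M(H,t)\ge L^{3d-1})\le3L^{-q}$, which is negligible since $q\ge\log n$. □

## 4. MULTIVARIATE ORDER STATISTICS

Choose an orthonormal basis, and let $\succeq$ be the associated lexicographic order. Let $x_k$ be the largest point of $D_k$ in this order, or the symbol "empty". It is a vertex of $D_k$ that is extreme in the direction of the first basis vector. If $k^*$ is the maximal depth, then $x_{k^*}$ is a Tukey median. We can now state the main result.

THEOREM 6. *Assume (D), and (P1)–(P3) for the halfspace families. Then the maximal depth $k^*$, the Tukey median $x_{k^*}$, and the order statistic $x_k$ for any $k\ge\alpha n$ can be generated exactly in expected time $(\log n)^{O(1)}$, uniformly in $k$. The same holds for the joint law of any fixed number of these statistics, with different ranks and bases.*

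PROOF. We construct a procedure. Since the depth of $y$ is $n-\max_uN(A(y,u))$,

$$D_k=\bigcap\{A(y,u):N(A(y,u))>n-k\}.$$

First count $\Pi$, and abort if $N(\Pi^c)\ge\alpha n$. Otherwise $D_k\subset\Pi$ for all $k\ge\alpha n$. In verifying the output we may assume that all discarded cubes are safe.

Given a point $x$, we shall either find $x_k$ or construct a convex set $C$ that misses the interior of $x+B$ and contains $x_k$ if $D_k\neq\emptyset$. If $x\notin\Pi+B$, take $C=\Pi$. Otherwise run SEARCH for the $2d$ halfspace families at $x$. Let $C_0$ be the intersection of the sets $A(y,u)$ over all retained parameters with count greater than $n-k$. By Lemma 1(b), for every $y\in x+B$ a maximizing $u$ is retained. Since $y\notin A(y,u)$, it follows that

$$D_k\subset C_0,\qquad C_0\cap(x+B)=D_k\cap(x+B).$$

If $C_0\cap(x+B)$ is empty, take $C=C_0$. Otherwise let $y_0$ be its lexicographic maximum. (We abort if there is none, which can happen only if a cube is unsafe.) If $y_0$ is interior to $x+B$, then $y_0=x_k$ by convexity and we stop. If not, take $C=\{y\in C_0:y\succeq y_0\}$. This set is convex, contains $x_k$, and meets $x+B$ only in $y_0$.

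By separation there is $a\ne0$ with $\langle a,y\rangle\ge\langle a,x+b\rangle$ for all $y\in C$ and $b\in B$. As $B$ is symmetric, the halfspace $\{y:\langle a,y-x\rangle\ge0\}$ contains the whole cube $x_k+B$.

Now use the centre of gravity method [Newman 1965]. Start with a fixed cube containing $\Pi+[-1,1]^d$. In each round let $x$ be the centroid of the current polytope, and intersect the polytope with the halfspace just found. A cut through the centroid leaves at most the fraction $1-1/e$ of the volume [Grünbaum 1960]. So after $O(\log n)$ rounds either $x_k$ has been found or the volume is below that of $B$. In the second case $D_k$ is empty.

The centerpoint theorem gives $k^*\ge n/(d+1)\ge\alpha n$. Bisection on $k$ therefore finds $k^*$ and $x_{k^*}$. Several statistics are obtained by running their procedures on the same sample.

On $\Omega$ all discarded cubes are safe by (2), and there is no abort. There are $O(\log^2n)$ searches. By Lemma 1(a) and Theorem 5, except with negligible probability, each of them retains $L^{O(1)}$ cubes and lists $L^{O(1)}$ points. Quantifier elimination then yields $y_0$ and $a$ in $L^{O(1)}$ steps, and the centroids are found by triangulation. The same operations always take polynomial time, and quantifier elimination computes the statistics from a full sample in polynomial time. So Theorem 2 applies. □

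We turn to the second kind of order statistic. Let $\theta=(\vartheta,r)$ with $r\in[0,s]$, and let $A_{\vartheta,r}$ increase with $r$. Put

$$Y(r)=\max_\vartheta N(A_{\vartheta,r}),\qquad r_k=\inf\{r:Y(r)\ge k\},$$

with $r_k=s$ if there is no such $r$.

THEOREM 7. *Under (P1)–(P3), the following can be generated exactly in expected time $(\log n)^{O(1)}$:*

*(a) the suprema $Z^*$, jointly for $(\log n)^{O(1)}$ given regular families (with common constants) and penalties, together with the sets of all maximizers where $\phi=0$;*

*(b) for an increasing regular family and any $k$, the value $r_k$ together with the set of all maximizers of $N(A_{\vartheta,r_k})$.*

*Sets are returned as semialgebraic descriptions.*

PROOF. All these statistics can be computed from a full sample in polynomial time, by quantifier elimination and (P3). Part (a) follows from Lemma 1, Theorem 2, and Theorem 4 with $I=\mathbf R$.

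For (b), note that the subfamilies with $r$ fixed, or with $r$ in an interval of length one, are regular. Compute $Y(0)$ and $Y(s)$ by SEARCH. This settles the problem unless $Y(0)<k\le Y(s)$. In that case bisect until an integer $j$ with $Y(j)<k\le Y(j+1)$ is found. Then run SEARCH with $r\in[j,j+1]$. By Lemma 1(b), this determines $Y(r)$ and all maximizers for every $r$ in the interval.

The values of $r$ depend on the sample, so it remains to bound the moments of the cost. By (1), (R1) and (R2), on $\Omega$ we have for $r<r'$

$$\frac{r'-r}{2K}-L^3\le N(A_{\vartheta,r'})-N(A_{\vartheta,r})\le2K(r'-r)+L^3 .\tag{5}$$

The same bounds follow for $Y(r')-Y(r)$.

Consider the bisection step whose interval has length $2\Delta$. It searches at a multiple $r$ of $\Delta$ with $|Y(r)-k|\le4K\Delta+L^3$. For the final search this holds with $r=j$ and $\Delta=1$. Fix a level $h$, put $\Delta'=\max(\Delta,\sqrt h)$, and round $r$ down to a multiple $r_0$ of $\Delta'$. Then $r-r_0\le\sqrt h$. By (5), the counts in the searched family differ from those at $r_0$ by at most $2\tau_h$. Hence $|Y(r_0)-k|\le L^4\Delta'$, and the search retains at most $M_{r_0}(h,9\tau_h)$ of the $h$-cubes, where the subscript indicates the subfamily.

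By Theorem 4, the $q$-th moment of this number on $\Omega$ is at most

$$\sum_{r_0}E\bigl[M_{r_0}(h,9\tau_h)^q;\ |Y(r_0)-k|\le L^4\Delta'\bigr]\le L^c\,E\,\#\{r_0:|Y(r_0)-k|\le(L^4+L^c)\Delta'\}+1,$$

where $r_0$ runs over the multiples of $\Delta'$ in $[0,s]$. The cardinality is $L^{O(1)}$ on $\Omega$, by the lower bound in (5), and it never exceeds $n+1$. There are $O(\log^2n)$ pairs of steps and levels, so Theorem 2 applies. □

COROLLARY 8. *Under (P1)–(P3) for the respective families, the following can be generated exactly in expected time $(\log n)^{O(1)}$.*

*(a) The Kolmogorov–Smirnov statistic $\sup_x|\nu([0,x])|/n$, if $P$ has a density on $[0,1]^d$ between two positive constants.*

*(b) The maximum score and the set of maximizing directions $u$ for the rules $\operatorname{sgn}\langle u,X\rangle$, applied to iid pairs consisting of a vector $X$ and a label $\pm1$. Here $X/\|X\|$ must have a density on the sphere between two positive constants. The conditional law of the label is arbitrary.*

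*(c) The smallest ellipsoid, and the narrowest strip $|x_d-\beta_0-\sum_{i<d}\beta_ix_i|\le r$, containing $k$ observations. Here $\alpha n\le k\le(1-\alpha)n$ for a fixed $\alpha>0$, and $f$ is continuous and positive on $\mathbf R^d$ and satisfies the tail bound in (D).*

PROOF. (a) Let $J=\lceil\log_2n\rceil$. Divide each coordinate range into the intervals $[2^{-j-1},2^{-j}]$ for $0\le j<J$ and the interval $[0,2^{-J}]$, which gets the index $J$. For the box with indices $j_1,\dots,j_d$ put $v=n2^{-\sum j_i}$.

If $v>1$, parametrize the box by $[0,s]^d$ with $v/2<s\le v$. Changing a parameter by $\delta$ then sweeps out $\mu$-mass of order $\delta$, so the sets $[0,x]$ form a regular family. If $v\le1$, the parametrization by $[0,1]^d$ is trivially regular. Apply Theorem 7(a) to these families and to the families of complements, with $\phi(\theta)=\mu(A_\theta)$.

(b) Let $A_u$ be the set of correctly classified pairs, with $u$ in a facet of $[-1,1]^d$. Its bands and symmetric differences have the same probabilities as those of the halfspaces $A(0,u)$. So the $2d$ families are regular and Theorem 7(a) applies.

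(c) Write the ellipsoids as $\|\Lambda(x-a)\|\le r$, with $\Lambda$ triangular, of positive diagonal and determinant one. We first reduce to a fixed parameter box.

Choose a cube $\Gamma$ with $P(\Gamma^c)<\alpha/4$, and $r_1$ such that a set of the family with $r=r_1$ contains $\Gamma$. Choose $\omega>0$ and a finite grid in $\Gamma$ such that the cells meeting any slab of width $\omega$ have total probability below $\alpha/4$. Count the cells and $\Gamma^c$, and abort if a count exceeds twice its mean. This does not happen on $\Omega$. If there is no abort, the optimal $r$ is at most $r_1$. Also, a set containing $k$ observations meets $\Gamma$ and lies in no slab of width $\omega$. These conditions confine the free parameters to a fixed compact box on which $r$ and the diagonal of $\Lambda$ are positive.

A change of size $\delta$ in this box moves the boundary of an ellipsoid by $O(\delta)$. It moves the boundary of a strip vertically by $O(\delta(1+\max_{i<d}|x_i|))$. With the tail bound, the band has probability $O(\delta)$.

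For the converse, distinct parameters give sets that differ on an open set. Moreover, every nonzero infinitesimal change moves some patch of the boundary. This is clear for strips. For ellipsoids put $\Sigma=\Lambda^{T}\Lambda$. A stationary boundary forces $\dot a=0$ and $\dot\Sigma=(2\dot r/r)\Sigma$, and then $\det\Sigma=1$ forces $\dot r=0$ and $\dot\Lambda=0$. By compactness and the positivity of $f$, the ratio $P(A_\theta\triangle A_{\theta'})/|\theta-\theta'|$ is bounded away from zero.

After scaling the sides of the box to order $n$, the family is thus regular. We append the procedure of Theorem 7(b) to the initial counts and use Theorem 2. □

## 5. COMPARISON OF METHODS

We first check that the required routines do not hide the work.

COROLLARY 9. *Suppose that $f$ is supported on finitely many simplices and is a polynomial on each. Then (P1)–(P3) hold for the families of Theorem 6 and Corollary 8(a). In particular, in every fixed dimension, the Tukey median $x_{k^*}$ of $n$ uniform points in a fixed convex polytope, and the star discrepancy of $n$ uniform points in $[0,1]^d$, can be generated exactly in $(\log n)^{O(1)}$ expected steps of the real-number model.*

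PROOF. Hats and squeezes are polyhedral. For halfspaces this holds because $\langle\xi-y,u\rangle$ is affine in $y$ and in $u$ separately, so its extremes over a box are attained at vertices. A Boolean combination of $m$ such sets can be divided into $m^{O(1)}$ simplices on which $f$ is a polynomial. Integration gives (P1).

For (P2), select a simplex according to its probability and use rejection from the uniform distribution. The maximum of a nonnegative polynomial of bounded degree on a simplex is at most a constant times its mean, by equivalence of norms and affine invariance. So the expected number of trials is bounded.

Finally, $P(A_\theta)$ is a piecewise rational function of $\theta$ of bounded complexity, and quantifier elimination gives (P3). The star discrepancy is the statistic of Corollary 8(a) for the uniform distribution. □

We can now compare three ways to simulate these statistics.

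**Naive method:** Generate the sample and compute the statistic. Only a generator for $P$ is needed, but the cost is at least linear in $n$, whatever algorithm is used. A deepest point can be computed in expected time $O(n\log n+n^{d-1})$ [Chan et al. 2022], and the star discrepancy in time $O(n^{1+d/2})$ [Dobkin et al. 1996].

**Limit law:** Optimize a discretized Gaussian field. The cost need not depend on $n$. However, a limit theorem must be available, and the result has both an asymptotic error and a discretization error.

**SEARCH with correction:** The output is exact for the given $n$, and the expected cost is polylogarithmic. No limit law is used. As for the univariate automatic algorithms, more must be known about $P$ than a generator.

This comparison is asymptotic. We have not optimized the powers of $L$, and we make no claim that the algorithm as stated is faster for moderate $n$. Theorem 6 does not cover ranks $k=o(n)$. It breaks ties among deepest points lexicographically, and it does not produce the barycentre of the deepest region.

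## 6. CONCLUSION

A formula for the density of an order statistic is not needed to generate it without its sample. In fixed dimension, given the routines (P1)–(P3) and the stated conditions on the distribution, the Tukey median and the order statistics of regular families of sets can be generated exactly in polylogarithmic expected time. Only a few regions of the parameter space are nearly optimal at each scale, and the rare errors of a search confined to these regions can be repaired with exactly the right probability.
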